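# Convex-type convergence rates of Riemannian momentum methods for tame nonconvex and nonsmooth functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the classical rates of first-order convex optimization hold, without convexity, for locally Lipschitz cost functions that are tame (for example, semialgebraic). The feasible set is a closed tame submanifold of $\mathbb R^n$ with a tame retraction. We introduce a parameter-free conjugate subgradient method whose $k$-th line search uses $O(\log k)$ evaluations. If the initial level set is compact, its objective values converge to a critical value at the rate $O(k^{-1/2})$. The rate improves automatically to $O(k^{-(1+3\nu)/2})$ when the gradient is locally $\nu$-Hölder continuous. With unbiased and locally bounded stochastic subgradients, a clipped momentum method attains $O(k^{-1/2}\log k)$ almost surely on bounded runs. The constants depend on the problem, but the exponents do not depend on its dimension, its singularities or its Łojasiewicz exponent. The proofs rest on a Łojasiewicz-type inequality in which the descent direction is a uniformly Lipschitz vector field.

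**Keywords** Line search · nonsmooth optimization · momentum · rate of convergence · o-minimal structures · Riemannian manifolds.

**Mathematics Subject Classification (2010)** 65K05 · 90C26 · 49J52 · 03C64.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathcal M}F(x),\tag{1}$$

where $\mathcal M$ is a Riemannian submanifold of $\mathbb R^n$ and $F$ is locally Lipschitz. Sparse principal component analysis, total variation denoising of chromaticity and the training of networks with orthogonal weights all have this form. Their usual cost functions are neither convex nor differentiable. They are, however, *tame* in the sense of o-minimal geometry [10].

For smooth $F$, Oviedo [23] extended the non-monotone line-search analysis of Zhang and Hager [28] to manifolds. He proved that the gradients tend to zero under two assumptions on the search directions, and he designed a conjugate gradient method that satisfies them. That analysis gives no rate and excludes nonsmooth costs. Moreover, its assumptions prevent the conjugate term from improving the worst-case exponent of the gradient method (see Remark 1). We ask what rate a transported search direction can guarantee when tameness is the only structure available.

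The convex theory supplies the benchmark. The optimal dimension-free rate is $k^{-1/2}$ for Lipschitz functions and $k^{-(1+3\nu)/2}$ for functions with a $\nu$-Hölder gradient [20,21]. For smooth nonconvex functions, the Łojasiewicz inequality with exponent $\theta\in(1/2,1)$ gives $k^{-1/(2\theta-1)}$ [2], and this technique extends to inertial methods [16,19]. The inequality alone does not permit acceleration [27]. Accelerated rates are known under aiming conditions, which correlate the gradient with the direction to a minimizer [3,13,14,15], and near minimizers with the Polyak–Łojasiewicz property [12].

Less is known in the nonsmooth case. The stochastic subgradient method converges in value on tame functions [5,8], but those proofs give no rate. Goldstein-type methods [7,17,25,29] have complexity bounds for a relaxed stationarity measure, rather than for the objective values. Nearly linear local convergence is available under quadratic growth and further structure [9]. Lipschitz stratifications [24] have recently been used to study subgradient sequences [18] and to obtain stationarity rates that depend on the stratification [6]. We know of no earlier rate for the objective values with one exponent valid for all nonsmooth tame functions.

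In this work, we prove that the convex exponents hold for all locally Lipschitz tame functions, on closed tame submanifolds with a tame retraction. On a compact level set, one deterministic method attains

$$F(x_k)-F^*=O\big(k^{-(1+3\nu)/2}\big)$$

without knowing $\nu\in[0,1]$, where $\nu=0$ denotes the nonsmooth case (Theorem 2). Given unbiased and locally bounded subgradient estimates, a stochastic method attains $|F(x_k)-F^*|=O(k^{-1/2}\log k)$ almost surely on bounded runs (Theorem 3). In both results $F^*$ is a critical value, not necessarily the minimum, and the constants depend on the problem.

The main ingredient is geometric. Convex proofs use the vector field $x-x^*$, which is Lipschitz and has inner product at least $F(x)-F^*$ with every subgradient. Theorem 1 shows that a tame function has such a field near each of its noncritical levels, with uniform constants on compact sets. We obtain it by combining curve selection with the Lipschitz selection theorem of Fefferman and Shvartsman [11].

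Section 2 collects the geometric background. Section 3 describes the deterministic method, and Section 4 constructs the vector fields and proves its rates. Section 5 treats the stochastic method. Section 6 discusses the limits of the results.

## 2 Elements of Riemannian and tame geometry

Let $\mathcal M$ be a smooth embedded submanifold that is closed in $\mathbb R^n$, with the induced metric. We regard tangent vectors as elements of $\mathbb R^n$. Following [1], a *retraction* is a smooth map $R:T\mathcal M\to\mathcal M$ with $R_x(0)=x$ and $DR_x(0)=\mathrm{id}$. A *vector transport* is a smooth family of linear maps $\mathcal T_w:T_x\mathcal M\to T_{R_x(w)}\mathcal M$ with $\mathcal T_0=\mathrm{id}$. We do not require it to be non-expansive.

Fix an o-minimal structure on the real field. A set is *tame* if its intersection with every ball is definable in this structure, and a map is tame if its graph is. Semialgebraic maps, analytic maps on closed analytic submanifolds, and losses built from polynomials, $\exp$ and $\max$ are all tame in one common structure. We use four standard facts [10].

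1. A first-order formula in definable sets defines a definable set. A definable subset of $\mathbb R$ is a finite union of points and intervals.
2. A definable function on $(0,t_0)$ is $C^1$ and has constant sign near $0$, and it has a limit in $[-\infty,\infty]$ at $0$.
3. A definable family of nonempty sets has a definable selection.
4. A definable set is a finite union of cells, each connected by definable $C^1$ curves. In a definable family, the number of connected components is bounded.

**Definition 1** (cf. [5]) Let $F:\mathcal M\to\mathbb R$ be locally Lipschitz and tame. A *generalized gradient* of $F$ is a tame, locally bounded map $\partial F$ with closed graph and nonempty compact convex values $\partial F(x)\subset T_x\mathcal M$, with the following property. For every bounded definable $C^1$ curve $x(\cdot)$ in $\mathcal M$ and all but finitely many $t$,

$$\tfrac{d}{dt}F(x(t))=\langle v,x'(t)\rangle\quad\forall v\in\partial F(x(t)).\tag{2}$$

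If $0\in\partial F(x)$, then $x$ is a *critical point* and $F(x)$ is a *critical value*.

The Riemannian gradient of a tame $C^1$ function is an example. So is the tangential projection of the Clarke subdifferential of a tame locally Lipschitz function on $\mathbb R^n$ [4,8]. Averages of generalized gradients are generalized gradients of the average.

For the pullback $\hat F_x=F\circ R_x$ we write

$$\partial\hat F_x(w)=DR_x(w)^*\,\partial F(R_x(w))\subset T_x\mathcal M .$$

We call $V:\mathbb R^n\to\mathbb R^n$ a *unit field* if $\|V\|\le1$ everywhere and $V$ is $1$-Lipschitz. Unit fields will be built with the following result.

**Finiteness principle** ([11, Theorem 1.1]) *Let $A$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. Suppose that the restriction of $A$ to every set of at most $2^n$ points has a $\lambda$-Lipschitz selection. Then $A$ has a $\gamma\lambda$-Lipschitz selection, where $\gamma$ depends only on $n$.*

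## 3 A Riemannian conjugate subgradient method

The methods of [23] use bounded step sizes and directions with $\|z_k\|\le c_2\|\nabla_{\mathcal M}F(x_k)\|$. This restriction has to be dropped.

*Remark 1* Take $\mathcal M=\mathbb R$ and $F(x)=x^p$, with $p\ge4$ even. The restriction gives $|x_{k+1}|\ge|x_k|-C|x_k|^{p-1}$. If $0\ne x_k\to0$, then $|x_k|^{2-p}$ eventually grows by at most a constant per step. Hence $F(x_k)\ge ck^{-p/(p-2)}$, and no exponent larger than $1$ holds for all polynomials.

Our method accumulates transported subgradients in a direction $z$, and restarts after a *cycle* of $N$ iterations. It searches along $d=z/\|z\|$ up to the distance $\delta=1/N$. The search looks for a subgradient whose slope along $d$ is not much more negative than the slope of the decrease actually available.

**Algorithm 1** Line search at $x$, with unit direction $d$ and radius $\delta\le1$.

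1. Set $m=\min\{0,(\hat F_x(\delta d)-F(x))/\delta\}$, $\psi(\ell)=\hat F_x(\ell d)-F(x)-m\ell$ and $[a,b]=[0,\delta]$.
2. While $b-a>\delta^3$: let $\ell=(a+b)/2$; set $a=\ell$ if $\psi(\ell)\le0$, and $b=\ell$ otherwise.
3. Let $\ell=(a+b)/2$ and compute any $g\in\partial\hat F_x(\ell d)$. If $\langle g,d\rangle\ge m-\delta^2$, return $w=\ell d$ and $g$. Otherwise replace $[a,b]$ by a half on which $\psi$ has the larger increment, and repeat this step.

**Algorithm 2** Riemannian conjugate subgradient method.

Require: $x_0\in\mathcal M$. Set $k=0$ and $N=1$, and repeat the following cycle.

1. Set $\delta=1/N$ and $z_k=0$.
2. Perform $N$ iterations of (a)–(c).
   - (a) If $z_k=0$, set $d_k=w_k=0$ and take $g_k\in\partial F(x_k)$. Otherwise set $d_k=z_k/\|z_k\|$ and obtain $w_k,g_k$ from Algorithm 1.
   - (b) Let $s_k$ minimize $\hat F_{x_k}$ among $0$, $\delta d_k$, $w_k$ and, if $g_k\neq0$, the points $w_k-\lambda g_k/\|g_k\|$ with $\lambda\in\{\delta,\delta/2,\delta/4,\dots,\delta^3\}$.
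   - (c) Set $x_{k+1}=R_{x_k}(s_k)$, $z_{k+1}=\mathcal T_{s_k}(z_k-g_k)$ and $k\leftarrow k+1$.
3. Let $D$ be the decrease of $F$ in this cycle, and let $S=(\sum\|g_j\|^2)^{1/2}$, summed over the cycle. If
$$D>\delta S/4+\delta^2,\tag{3}$$
call the cycle *successful* and set $N\leftarrow\max\{1,N/2\}$. Otherwise set $N\leftarrow2N$.

The values $F(x_k)$ are nonincreasing, and $\|s_k\|\le2\delta$. Accumulating subgradients, with null steps allowed, goes back to Wolfe [26]. A search along the momentum followed by a gradient step is used in [15,22]. Step 3 of Algorithm 1 is a bisection of the kind studied in [17].

## 4 Global convergence

**Assumption 1.**

1. $\mathcal M$, $R$ and $F$ are tame, $F$ is locally Lipschitz, and $\partial F$ is a generalized gradient of $F$.
2. Either $\nu=0$, which imposes nothing further, or $\nu\in(0,1]$, $F$ is $C^1$, $\partial F=\{\nabla_{\mathcal M}F\}$, and $\nabla_{\mathcal M}F$ is locally $\nu$-Hölder continuous.

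Put $\mu=(1+3\nu)/2$. Fix a compact set $X_0\subset\mathcal M$, which will contain the iterates. Let $X$ be the intersection of $\mathcal M$ with a closed ball containing all $R_x(w)$ with $x\in X_0$ and $\|w\|\le2$.

By smoothness and compactness, there is $L\ge1$ such that, for $x\in X_0$, $\|w\|\le2$ and $y=R_x(w)$,

$$\|y-x\|\le L\|w\|,\qquad\|\mathcal T_w(z)-z\|\le L\|w\|\|z\|,\qquad\|DR_x(w)^*v-v\|\le L\|w\|\|v\|\tag{4}$$

for all $z\in T_x\mathcal M$ and $v\in T_y\mathcal M$. Enlarge $L$ so that it bounds $\partial F$ on $X$ and the Lipschitz constant of $\hat F_x$ on the ball of radius $2$, and so that

$$\hat F_x(w')\le\hat F_x(w)+\langle g,w'-w\rangle+L\|w'-w\|^{1+\nu}\tag{5}$$

for $w,w'$ in that ball and $g\in\partial\hat F_x(w)$. For $\nu=0$, inequality (5) only uses Lipschitz continuity and the boundedness of $g$. By (4), if $g=DR_x(w)^*v$ and $V$ is a unit field, then

$$|\langle g,V(x)\rangle-\langle v,V(y)\rangle|\le2L\|w\|\|v\|.\tag{6}$$

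The letter $C$ denotes constants that depend only on the problem data and $X_0$. Its value may change from line to line.

### 4.1 Lipschitz descent fields

Let $\Sigma$ be the set of values of $F$ at the critical points in $X$. By (2), $F$ is constant on each cell of this critical set, so $\Sigma$ is finite. Define the $1$-Lipschitz function

$$\omega(c)=\min\{1,\operatorname{dist}(c,\Sigma)\},$$

with $\omega\equiv1$ if $\Sigma$ is empty.

**Lemma 1** *Let $\varphi:(0,t_0)\to\mathbb R^n$ be bounded and definable. Then, as $t\downarrow0$,*

$$t\varphi'(t)\to0\qquad\text{and}\qquad\|t\varphi'(t)\|\le3\|\varphi(t)\|+o(t^2).$$

*Proof* It suffices to treat one coordinate, which we may assume is nonzero near $0$. The function $t\varphi'$ has a limit. If this limit were nonzero, integration would make $\varphi$ unbounded.

The limit $\lambda$ of $t\varphi'/\varphi$ also exists, and boundedness forces $\lambda\ge0$. If $\lambda<3$, the second claim follows. Otherwise, integration gives $\varphi=O(t^{5/2})$. The limit of $\varphi'(t)/t$ exists, and by l'Hôpital's rule it equals $2\lim\varphi(t)/t^2=0$. Thus $t\varphi'=o(t^2)$. ∎

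**Theorem 1** *Under Assumption 1, there is $\kappa\in(0,1]$ with the following property. For every $c\in\mathbb R$ there is a unit field $V_c$ such that*

$$\langle v,V_c(x)\rangle\ge\kappa\,\omega(c)\quad\text{whenever }x\in X,\ \ |F(x)-c|\le\tfrac12\omega(c),\ \ v\in\partial F(x).\tag{7}$$

*Proof* For $c\in\Sigma$ take $V_c=0$. We first treat the levels $c=\sigma+et$, where $\sigma\in\Sigma$ and $e\in\{-1,1\}$ are fixed and $t>0$ is small. Put

$$X(t)=\{x\in X:|F(x)-\sigma-et|\le t/2\},$$

$$A(x,t)=\{u\in\mathbb R^n:\ \|u\|\le1,\ \ \langle v,u\rangle\ge t/3\ \ \forall v\in\partial F(x)\}.$$

The sets $A(x,t)$ are compact and convex.

*Step 1: finitely many points.* We claim that, for all small $t$, any points $x_1,\dots,x_{2^n}\in X(t)$ admit vectors $u_i$ with

$$u_i\in A(x_i,t),\qquad\|u_i-u_j\|\le3(\|x_i-x_j\|+t^2)\quad\forall i,j.\tag{8}$$

The set of $t$ for which this fails is definable. If it accumulates at $0$, it contains an interval $(0,t_0)$. We can then select a violating tuple $(x_i(t))_i$ definably. After shrinking $t_0$, these curves are $C^1$ and satisfy (2) everywhere. Set

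$$u_i=e\,t\,x_i'(t).$$

Lemma 1, applied to $x_i$ and to $x_i-x_j$, gives $\|u_i\|\le1$ and the inequality in (8) for small $t$.

The function $h_i(t)=e(F(x_i(t))-\sigma)$ lies between $t/2$ and $3t/2$. Its derivative has a limit at $0$, and this limit equals $\lim h_i(t)/t\ge1/2$. By (2), for small $t$,

$$\langle v,u_i\rangle=t\,h_i'(t)\ge t/3\quad\forall v\in\partial F(x_i(t)).$$

So the tuple satisfies (8), a contradiction.

*Step 2: all points.* We may assume that $X(t)$ is nonempty. Give it the metric that equals $\|x-y\|+t^2$ for $x\ne y$. By Step 1, the finiteness principle applies with $\lambda=3$. It yields $U(x)\in A(x,t)$ with

$$\|U(x)-U(y)\|\le3\gamma(\|x-y\|+t^2).$$

Let $Y$ be a maximal subset of $X(t)$ whose points are at mutual Euclidean distance at least $t^2$. On $Y$, the map $U$ is $6\gamma$-Lipschitz for the Euclidean distance. Extend $U|_Y$ to $\mathbb R^n$ by Kirszbraun's theorem, and project its values onto the unit ball. This gives a $6\gamma$-Lipschitz field $W$ with $\|W\|\le1$.

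Every $x\in X(t)$ is within $t^2$ of $Y$, so $\|W(x)-U(x)\|\le12\gamma t^2$. Therefore, for small $t$,

$$\langle v,W(x)\rangle\ge t/3-12\gamma Lt^2\ge t/4\qquad\forall x\in X(t),\ v\in\partial F(x).$$

Divide $W$ by $\max\{1,6\gamma\}$. There are finitely many pairs $(\sigma,e)$, so this proves (7) whenever $\omega(c)<t_1$, for some $t_1\in(0,1)$.

*Step 3: the other levels.* If $\omega(c)\ge t_1$, the points in (7) lie in the compact set $X_1=\{x\in X:\omega(F(x))\ge t_1/2\}$, which contains no critical point. For each $x\in X_1$, separation gives a vector $u$ with $\langle v,u\rangle>1$ on $\partial F(x)$. This inequality persists near $x$, because $\partial F$ is locally bounded and has closed graph.

A finite partition of unity now gives one smooth, compactly supported field $W$ with $\langle v,W(x)\rangle\ge1$ for all $x\in X_1$ and $v\in\partial F(x)$. A fixed positive multiple of $W$ is a unit field. Since $\omega\le1$, it serves for all these levels after $\kappa$ is decreased. ∎

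### 4.2 Rates for Algorithm 2

In this subsection, $X_0$ is a compact sublevel set of $F$ that contains $x_0$. It then contains all the iterates. We begin with the line search.

**Lemma 2** *For $x\in X_0$, Algorithm 1 stops after at most $C\log(2/\delta)$ evaluations, and $\hat F_x(w)\le F(x)+L\delta^3$.*

*Proof* Step 2 takes $O(\log(2/\delta))$ evaluations and preserves $\psi(a)\le0\le\psi(b)$. At its end, $\hat F_x(ad)\le F(x)$ and $b-a\le\delta^3$. All later points lie in this interval, which gives the bound on $\hat F_x(w)$.

In Step 3, consider the quantity

$$E=\frac{\psi(b)-\psi(a)}{b-a}+\delta^2 .$$

It starts at $\delta^2$ or more, never decreases, and is at most $2L+1$. Let $P$ be the set of $\ell\in[0,\delta]$ such that $\langle g,d\rangle\ge m-\delta^2$ for *all* $g\in\partial\hat F_x(\ell d)$. These sets form a definable family, so $P$ has at most $C$ components.

A rejected midpoint does not belong to $P$. If both halves of $[a,b]$ meet $P$, the retained half therefore meets fewer components of $P$ than $[a,b]$ did. This happens at most $C$ times.

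If one half misses $P$, then (2) gives $\psi'<-\delta^2$ almost everywhere on it. The other half is retained and $E$ at least doubles. This happens at most $\log_2((2L+1)/\delta^2)$ times. ∎

Write $y_j=R_{x_j}(w_j)$ and $g_j=DR_{x_j}(w_j)^*v_j$, with $v_j\in\partial F(y_j)$. Put $D_j=F(x_j)-F(x_{j+1})$. The candidates in step (b) include $0$, $\delta d_j$ and $w_j$. Hence Lemma 2 and the stopping test give

$$F(x_{j+1})\le F(y_j)\le F(x_j)+L\delta^3,\qquad-\langle g_j,z_j\rangle\le\|z_j\|\,(D_j/\delta+\delta^2).\tag{9}$$

The next lemma bounds the correlation between the subgradients of a cycle and any Lipschitz field.

**Lemma 3** *Let $i\le l$ be iterations of one cycle, and let $V$ be a unit field. Then*

$$\delta\sum_{j=i}^{l}\langle v_j,V(y_j)\rangle\le C(D+\delta S+\delta^2).\tag{10}$$

*Proof* The left side is at most $L$, so we may assume $L\delta\le1/2$. Then (4) gives $\|v_j\|\le2\|g_j\|$.

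Put $p_j=z_j-g_j$, and let $Z$ be the maximum of $\|p_j\|$ over the cycle. Within the cycle, (4) gives

$$\|z_{j+1}-p_j\|\le2L\delta\|p_j\|,$$

so $\|z_j\|\le2Z$. By (9),

$$\|p_j\|^2\le\|z_j\|^2+4Z(D_j/\delta+\delta^2)+\|g_j\|^2 .$$

The cycle starts with $z=0$, and $(1+2L\delta)^{2N}\le e^{4L}$. Unrolling the recursion gives $Z^2\le e^{4L}(4Z(D/\delta+\delta)+S^2)$. Hence

$$\delta Z\le C(D+\delta S+\delta^2).\tag{11}$$

Write $V_j=V(x_j)$. Summation by parts yields

$$\sum_{j=i}^l\langle g_j,V_j\rangle=\langle z_i,V_i\rangle-\langle p_l,V_l\rangle+\sum_{j=i}^{l-1}\big(\langle z_{j+1}-p_j,V_{j+1}\rangle+\langle p_j,V_{j+1}-V_j\rangle\big).$$

Each summand on the right is at most $4L\delta Z$, so the whole expression is at most $(3+4L)Z$. By (6), replacing $\langle g_j,V_j\rangle$ with $\langle v_j,V(y_j)\rangle$ changes the sum by at most $4L\delta\sum\|g_j\|\le4LS$. Now multiply by $\delta$ and use (11). ∎

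The smoothness exponent enters only through the following estimate.

**Lemma 4** *Every cycle satisfies $\delta S\le3D+C\delta^\mu$.*

*Proof* Put $B_j=D_j+L\delta^3$ and $B=\sum B_j=D+L\delta^2$. By (5), (9) and the choice of $s_j$, every $\lambda$ in the grid of step (b) satisfies

$$\|g_j\|\le B_j/\lambda+L\lambda^\nu .$$

Let $\lambda_j=(B_j/L)^{1/(1+\nu)}$, which is at least $\delta^3$. If $\lambda_j\ge\delta$, the choice $\lambda=\delta$ gives $\|g_j\|\le2B_j/\delta$. Otherwise the grid meets $(\lambda_j/2,\lambda_j]$, and we obtain $\|g_j\|\le3L\lambda_j^\nu$. In both cases,

$$\|g_j\|\le2B_j/\delta+CB_j^{\nu/(1+\nu)}.$$

Since $2\nu/(1+\nu)\le1$, the inequalities of Minkowski and Jensen give

$$\delta S\le2B+C\delta N^{1/2}(B/N)^{\nu/(1+\nu)}=2B+C\delta^{\mu/(1+\nu)}B^{\nu/(1+\nu)}.$$

By Young's inequality, the last term is at most $B+C\delta^\mu$. Finally, $\delta^2\le\delta^\mu$. ∎

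**Lemma 5** *Consider a cycle that starts at the value $c$. If it is successful, then $\omega(c)\le CD$. If it is unsuccessful, then $\omega(c)+D\le CN^{-\mu}$.*

*Proof* We first show that

$$\omega(c)\le C(D+\delta S+\delta^2).\tag{12}$$

This is clear if $D$ or $L\delta^3$ exceeds $\omega(c)/2$. Otherwise, (9) gives $|F(y_j)-c|\le\omega(c)/2$ throughout the cycle. Apply Lemma 3 to the whole cycle and to the field $V_c$ of Theorem 1. The left side of (10) is at least $\kappa\omega(c)$, which proves (12).

For a successful cycle, combine (12) with (3). For an unsuccessful one, Lemma 4 gives $D\le\frac34D+C\delta^\mu$. Thus $D$ and $\delta S$ are at most $C\delta^\mu$, and (12) completes the proof. ∎

We can now prove the convergence rates.

**Theorem 2** *Suppose that Assumption 1 holds and that $x_0$ lies in a compact sublevel set $X_0$ of $F$. Then Algorithm 2 has the following properties.*

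1. *For every $\varepsilon\in(0,1]$, there is $k\le C\varepsilon^{-2/(1+3\nu)}$ such that $F(x_k)$ is within $\varepsilon$ of a critical value. The constant is independent of $x_0\in X_0$.*
2. *The values $F(x_k)$ converge to a critical value $F^*$, and*
$$0\le F(x_k)-F^*=O\big(k^{-(1+3\nu)/2}\big).$$
*Here the constant may depend on the run.*
3. *Every accumulation point of $\{x_k\}$ is critical.*
4. *Iteration $k$ uses at most $C\log(k+2)$ function and subgradient evaluations.*

*Proof* Let cycle $i$ have length $N_i$ and starting value $f_i$, and put $t_i=\omega(f_i)$. We claim that

$$t_i>\varepsilon\ \text{ for all }i_0\le i\le i_1\quad\Longrightarrow\quad\sum_{i=i_0}^{i_1}N_i\le C\big(N_{i_0}+\varepsilon^{-1/\mu}\big).\tag{13}$$

Let $\mathcal S$ and $\mathcal U$ be the successful and the unsuccessful cycles in this range.

Consider the cycles of $\mathcal S$ with $2^{-l-1}<t_i\le2^{-l}$. By Lemma 5, their starting values are at least $2^{-l}/C$ apart. For $l\ge1$ these values lie within $2^{-l}$ of the finite set $\Sigma$, and for $l=0$ they lie in the bounded set $F(X_0)$. So there are at most $C$ such cycles for each $l$. Summing over $l$ gives

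$$|\mathcal S|\le\sum_{i\in\mathcal S}t_i^{-1/\mu}\le C\varepsilon^{-1/\mu}.\tag{14}$$

Next, take a maximal block of consecutive cycles in $\mathcal U$, with last cycle $i$. Its total length is at most $2N_i$. By Lemma 5 and the Lipschitz property of $\omega$, both $t_i$ and $t_{i+1}$ are at most $CN_i^{-\mu}$. Either $i=i_1$ and $N_i\le C\varepsilon^{-1/\mu}$, or $i+1\in\mathcal S$ and $N_i\le Ct_{i+1}^{-1/\mu}$. Hence (14) gives

$$\sum_{i\in\mathcal U}N_i\le C\varepsilon^{-1/\mu}.$$

Finally, $N_{i+1}-N_i$ equals $N_i$ on $\mathcal U$ and is at most $-(N_i-1)/2$ on $\mathcal S$. Summing these increments gives

$$\sum_{i\in\mathcal S}N_i\le|\mathcal S|+2N_{i_0}+2\sum_{i\in\mathcal U}N_i .$$

This proves (13). Part 1 is the case $i_0=0$.

For part 2, note that a successful cycle decreases $F$ by more than $N_i^{-2}$. So only finitely many successful cycles have length below any given bound. It follows that $N_i\to\infty$ and that infinitely many cycles are unsuccessful. By Lemma 5, $F^*=\lim f_i$ satisfies $\omega(F^*)=0$.

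Since $\Sigma$ is finite, there is $i_0$ with $t_i=f_i-F^*$ for all $i\ge i_0$. If $F(x_k)-F^*>\varepsilon$, then (13) gives $k\le k_0+C\varepsilon^{-1/\mu}$, with $k_0$ independent of $k$ and $\varepsilon$. This proves part 2.

For part 3, let $\bar x$ be an accumulation point that is not critical. There are a unit vector $u$ and a number $a>0$ with $\langle v,u\rangle\ge a$ for all $v\in\partial F(y)$ and all $y$ in a neighborhood of $\bar x$. Take $k$ large with $x_k$ close to $\bar x$. Within the cycle of $k$, choose $\lceil\rho N\rceil$ consecutive iterations that include $k$. If the fixed number $\rho\in(0,1)$ is small enough, then (4) keeps all the corresponding $y_j$ in the neighborhood. Lemmas 3 and 4, with $V\equiv u$, give $\rho a\le C(D+\delta^\mu)$. The right side tends to zero, a contradiction.

Part 4 follows from Lemma 2, because the cycle containing iteration $k$ has length at most $\max\{1,2k\}$. ∎

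*Remark 2* If every critical point in $X_0$ is a global minimizer, then $F^*=\min F$. Part 1 then gives $F(x_k)-\min F\le Ck^{-(1+3\nu)/2}$ uniformly in $x_0\in X_0$. Indeed, the proof of part 1 uses only the finite set $\Sigma$, whose other elements lie strictly above $\max_{X_0}F$.

## 5 A stochastic Riemannian momentum method

Theorem 1 also applies when function values are unavailable and subgradients are noisy. The iteration below is the clipped momentum scheme of Cutkosky, Mehta and Orabona [7], written with a retraction and a vector transport; see [25] for an earlier Riemannian version. Those papers compare the steps with fixed vectors and obtain Goldstein stationarity. We use a different schedule and compare the steps with the moving vectors of Theorem 1, through the dynamic regret calculation of Zinkevich [30].

Set

$$\delta_k=\frac{\log(k+3)}{k+3},\qquad\eta_k=\delta_k^{3/2},$$

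and let $\Pi_\delta$ be the projection onto the ball of radius $\delta$ about the origin.

**Algorithm 3** Stochastic Riemannian momentum method.

Require: $x_0\in\mathcal M$. Set $z_0=0$. For $k=0,1,\dots$:

1. Draw $\xi_k$ uniformly from $[0,1]$, independently of the past, and set $y_k=R_{x_k}(\xi_kz_k)$.
2. Obtain an estimate $\tilde v_k\in T_{y_k}\mathcal M$ and set $g_k=DR_{x_k}(\xi_kz_k)^*\tilde v_k$.
3. Set $x_{k+1}=R_{x_k}(z_k)$ and $z_{k+1}=\Pi_{\delta_{k+1}}\big(\mathcal T_{z_k}(z_k-\eta_kg_k)\big)$.

**Assumption 2.** The conditional mean $v_k$ of $\tilde v_k$, given the past and $\xi_k$, belongs to $\partial F(y_k)$. Moreover, $\|\tilde v_k\|\le G(y_k)$ for a fixed locally bounded function $G$.

This covers uniform sampling from a finite average of tame locally Lipschitz functions, with $\partial F$ the average of their generalized gradients.

Let $X_0\subset\mathcal M$ be any compact set, and let $\Omega_0$ be the event that all the iterates lie in $X_0$. Denote by $\mathbb E_j$ the expectation conditional on the history before iteration $j$. Put

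$$q_k=\lceil1/\delta_k\rceil,\qquad e_k=\frac{\log(k+3)}{\sqrt{k+3}}.$$

**Lemma 6** *For each $k$, let $W_k$ be a unit field chosen from a countable family, as a measurable function of the history before iteration $k$. Almost surely on $\Omega_0$, for all large $k$ and all $k\le i\le l\le k+q_k$,*

$$F(x_l)\le F(x_i)-\frac{\delta_k}{2}\sum_{j=i}^{l-1}\mathbb E_j\langle v_j,W_k(y_j)\rangle+Ce_k.\tag{15}$$

*Proof* Write $\delta=\delta_k$. Since $q_k=o(k)$, for large $k$ we have $\delta/2\le\delta_j\le\delta$ whenever $k\le j\le k+q_k$. Put

$$u_j=-\tfrac\delta2W_k(x_j),\qquad a_j=\|z_j-u_j\|^2\le3\delta^2.$$

The projection $\Pi_{\delta_{j+1}}$ is non-expansive and fixes $u_j$. On $\Omega_0$, the estimates (4) and the Lipschitz property of $W_k$ therefore give

$$\|z_{j+1}-u_{j+1}\|\le\|z_j-\eta_jg_j-u_j\|+C\delta^2 .$$

Squaring, and using $\eta_j^2\|g_j\|^2\le C\delta^3$, we obtain

$$2\eta_j\langle g_j,z_j-u_j\rangle\le a_j-a_{j+1}+C\delta^3 .$$

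Divide by $2\eta_j$ and sum. The $\eta_j$ decrease and are at least $(\delta/2)^{3/2}$, and there are at most $2/\delta$ terms. Hence

$$\sum_{j=i}^{l-1}\langle g_j,z_j-u_j\rangle\le C\sqrt\delta.\tag{16}$$

Subtract from each summand its conditional mean, and multiply by the indicator of $\{x_j\in X_0\}$. The resulting martingale differences are bounded by $C\delta$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-k^{-2}$ all their partial sums in the window have modulus at most $C\sqrt{\delta\log(k+3)}=Ce_k$. By the Borel–Cantelli lemma, almost surely on $\Omega_0$ and for all large $k$, (16) holds for the conditional means with right side $Ce_k$.

It remains to compute these means. By (2),

$$\mathbb E_j\langle g_j,z_j\rangle=\int_0^1\tfrac{d}{d\xi}\hat F_{x_j}(\xi z_j)\,d\xi=F(x_{j+1})-F(x_j).$$

By (6),

$$\mathbb E_j\langle g_j,u_j\rangle\le-\tfrac\delta2\,\mathbb E_j\langle v_j,W_k(y_j)\rangle+C\delta^2.$$

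Summing over $j$ proves (15). ∎

**Theorem 3** *Suppose that Assumption 1, with $\nu=0$, and Assumption 2 hold. Almost surely on the event that the iterates of Algorithm 3 are bounded, there is a critical value $F^*$ such that*

$$|F(x_k)-F^*|=O\!\left(\frac{\log k}{\sqrt k}\right),$$

*and every accumulation point of $\{x_k\}$ is critical. The value $F^*$ and the implied constant may be random.*

*Proof* Exhausting $\mathcal M$ by countably many compact sets, we may work on $\Omega_0$. Throughout, $k$ is large. Lemma 6 with $W_k=0$ gives

$$F(x_l)\le F(x_i)+Ce_k\qquad\text{for }k\le i\le l\le k+q_k.\tag{17}$$

We claim that, with $\beta=\kappa/4$,

$$F(x_{k+q_k})\le F(x_k)-\beta\,\omega(F(x_k))+Ce_k.\tag{18}$$

Round $F(x_k)$ down to a multiple $c$ of $\delta_k$. Take $W_k=V_c$ from Theorem 1, and put $t=\omega(c)$. The rounding changes $F(x_k)$ and $\omega(F(x_k))$ by at most $\delta_k\le e_k$. Let $C_1$ be a large constant. There are three cases.

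- If $t\le C_1e_k$, then (18) follows from (17).
- If $F(x_i)<c-t/4$ for some $i$ in the window, then (18) follows from (17), applied from that index.
- Otherwise, (17) gives $c-t/4\le F(x_j)\le c+Ce_k$ throughout the window. Along each arc $\xi\mapsto R_{x_j}(\xi z_j)$, the function $F$ varies by at most $L\delta_k$. For $C_1$ large, all these arcs lie in $\{|F-c|\le t/2\}$. By (7), every expectation in (15) is at least $\kappa t$. Since $q_k\delta_k\ge1$, we obtain (18).

Now fix a large index $k_0$, and define $k_{m+1}=k_m+q_{k_m}$, $f_m=F(x_{k_m})$ and $\varepsilon_m=e_{k_m}$. Then $\varepsilon_m$ decreases to $0$, $\varepsilon_{m+1}/\varepsilon_m\to1$, and

$$f_{m+1}\le f_m-\beta\,\omega(f_m)+C\varepsilon_m.\tag{19}$$

Let $c\notin\Sigma$. For large $m$, the inequality $f_m\le c$ implies $f_{m+1}\le c$. Indeed, if $f_m\ge c-\omega(c)/2$, then (19) forces a decrease, and otherwise the increase is at most $C\varepsilon_m\le\omega(c)/2$. Such levels $c$ are dense, so the bounded sequence $f_m$ converges. By (19), its limit $F^*$ lies in $\Sigma$.

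For large $m$, the errors $r_m=f_m-F^*$ therefore satisfy

$$r_{m+1}\le r_m-\beta|r_m|+C\varepsilon_m .$$

If $r_m<-C\varepsilon_m/\beta$ for one such $m$, then by induction the sequence decreases from that index on, which contradicts $r_m\to0$. On the other side, the positive parts satisfy $r_{m+1}^+\le(1-\beta)r_m^++C\varepsilon_m$. Since $\varepsilon_{m+1}/\varepsilon_m\to1$, the ratio $r_m^+/\varepsilon_m$ is bounded. Thus $|r_m|=O(\varepsilon_m)$.

For $k_m\le k\le k_{m+1}$, inequality (17) places $F(x_k)$ between $f_{m+1}-C\varepsilon_m$ and $f_m+C\varepsilon_m$. This proves the rate.

Finally, Lemma 6 holds almost surely for all constant fields $u\in\mathbb Q^n$ with $\|u\|\le1$ simultaneously. Suppose that an accumulation point $\bar x$ is not critical. Then one such $u$ satisfies $\langle v,u\rangle\ge a>0$ for all subgradients near $\bar x$. Fix a small $\rho>0$. When $x_k$ is close to $\bar x$, the next $\lceil\rho/\delta_k\rceil$ arcs stay in that neighborhood. By (15), $F$ decreases along them by at least $\rho a/2-Ce_k$. This happens for arbitrarily large $k$, contradicting the convergence of $F(x_k)$. ∎

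## 6 Concluding remarks

We have shown that a locally Lipschitz tame function has descent fields with a uniform Lipschitz constant on compact sets, even at levels arbitrarily close to a degenerate or nonsmooth critical value. These fields replace $x-x^*$ in the analysis of momentum methods. They give the convex exponents, from the nonsmooth case to the accelerated one, for a deterministic line-search method on a compact level set. They also give the convex stochastic rate, up to a logarithm, on bounded runs with unbiased and locally bounded estimates. The algorithms never compute the fields.

The results have limits. The constants are not explicit and depend on the function and the dimension, so the bounds are not dimension-free. We do not claim that the exponents are optimal for a fixed tame function. We prove convergence of the values and criticality of the accumulation points, but not convergence of the iterates. The methods have not been tested numerically. Our proofs use momentum in an essential way, and they do not decide whether the plain subgradient method attains the exponent $1/2$ on every tame function.
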